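# A multilevel relaxation method of almost linear complexity for uniformly elliptic discrete Hamilton-Jacobi-Bellman equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider monotone finite difference discretizations of uniformly elliptic Hamilton-Jacobi-Bellman equations on an arbitrary subset of a cubic grid with $N$ points. The dimension, the number of controls, the width of the stencil, the ellipticity constant and the bound on the drift are fixed. We assume no continuity of the coefficients, no regularity of the domain and no Cordes condition. For every $\delta>0$ we give a deterministic algorithm which reduces the maximum norm of the error of any initial vector by a factor $\varepsilon$ in $O(N^{1+\delta}\log(1/\varepsilon))$ operations of exact real arithmetic. The output is an order interval containing the solution. Applications to convex semilinear problems and to asynchronous subdomain methods are given.

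**AMS Classifications:** 65 N 22 - 65 N 55 - 65 Y 20 - 90 C 40

**Key Words and Phrases:** Hamilton-Jacobi-Bellman equations, M-functions, order intervals, multilevel methods, interior point methods, complexity.

## 1. Introduction.

Miellou, El Baz and Spiteri [19] proved that asynchronous iterations with order intervals converge for systems of equations defined by M-functions. Their fully nonlinear example is the discretized Hamilton-Jacobi-Bellman problem
$$\max\,(A^1u-b^1,\ A^2u-b^2)=0 .$$
Their analysis rests on the maximum principle and needs no regularity of the coefficients. It does not estimate the work required, either on the whole domain or on a subdomain. On a grid with $N$ points in dimension $d$, point relaxation needs of the order of $N^{1+2/d}$ operations to halve the error. It is natural to ask whether the exponent can be brought down to one.

Policy iteration and related methods (see [16] and [5]) replace the problem by a sequence of simpler ones. Recent convergence results for the differential equation can be found in [12] and [18]. Multigrid methods were proposed by Hoppe [14] and by Han and Wan [13]. These works do not give an almost linear bound on the total work for arbitrary coefficients. Under the Cordes condition the equation can be compared with the Poisson equation (see [21]), but for $d\ge3$ this condition restricts the anisotropy.

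Almost linear bounds are known for linear systems with M-matrices (see [8] and [1]) and for obstacle problems with graph Laplacians (see [7], and [22] for symmetric M-matrices). The Bellman problem is also a linear program. Interior point methods which exploit separators (see [10] and [9]) apply to it, but their exponents exceed one on grids of dimension $d\ge2$.

We prove that the problem can be solved in $O(N^{1+\delta}\log(1/\varepsilon))$ operations for every $\delta>0$ (Theorem 2). The result holds in any fixed dimension, for a fixed number of controls, and for the uniformly elliptic schemes of Definition 1. The coefficients may change arbitrarily from one grid point to the next. To our knowledge no almost linear bound was known in this generality.

The method decreases a barrier function on the set of subsolutions. It makes $N(\log N)^{O(1)}$ relaxations, at all scales, and each has an amortized cost which is a small power of $N$. The main difficulty is to show that few relaxation directions suffice. We argue by induction on the scale. If no direction up to a given scale is profitable, then the barrier weights are close to a positive adjoint supersolution at that scale. This gives a weighted Poincaré inequality, which justifies the coarse space of the next scale.

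Several ingredients are borrowed. Barrier steps measured in a weighted $\ell_1$ norm, with weights updated only when necessary, come from the flow algorithm of Chen et al. [6]. Implicit updates along a tree are used in [10]. Our coarse spaces follow the pattern of generalized finite elements [3], and the localization of functions with vanishing local averages is related to [17]. For the role of adjoint solutions as weights see [11]. The only regularity theorem that we use is due to Kuo and Trudinger [15].

Section 2 states the problem and collects preliminary results. The relaxation directions are constructed in Section 3. Section 4 gives the algorithm and its complexity. Section 5 treats boundary value problems and subdomain methods.

## 2. Problem statement

### 2.1. Notations, background material

We fix positive integers $d,R,p$ and numbers $\nu>0$, $\beta\ge0$. The constants $C,c_0,c_1,\dots$ depend only on these data, and $C$ may change from line to line. An *operation* is an arithmetic operation, a comparison or the evaluation of an elementary function, performed exactly on real numbers. We write $|\cdot|_1$ and $|\cdot|_2$ for the usual vector norms and $\|\cdot\|_\infty$ for the maximum norm. Distances in $\mathbb Z^d$ are taken in the maximum norm.

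Let $L$ be a positive integer, $N=L^d$ and $\mathcal L=\log N$. Let $\Omega$ be any nonempty subset of $\{0,\dots,L-1\}^d$ and $E=\mathbb R^\Omega$. The elements of $E$ are extended by zero to $\mathbb Z^d$.

**Definition 1.** A probability vector $\pi$ on $\{z\in\mathbb Z^d:\|z\|_\infty\le R\}$ is *elliptic* if
$$\pi(\pm e_i)\ge\nu,\qquad |\pi(e_i)-\pi(-e_i)|\le\beta/L,\qquad i=1,\dots,d,$$
and $\pi(z)=\pi(-z)$ for all other $z$. A matrix $A$ on $E$ is *admissible* if
$$(Au)(x)=u(x)-\gamma_x\sum_z\pi_x(z)\,u(x+z),\qquad x\in\Omega, \tag{2.1}$$
where every $\pi_x$ is elliptic and $0\le\gamma_x\le1$.

A convex combination of admissible matrices is admissible, even if its coefficients depend on the row.

Let $A^1,\dots,A^p$ be admissible and $b^1,\dots,b^p\in E$. We consider the problem
$$a(u)=0,\qquad\text{where } a(u)=\max_{1\le r\le p}\,(A^ru-b^r), \tag{2.2}$$
the maximum being taken componentwise. As in [19], $u$ is an *a-subsolution* if $a(u)\le0$ and an *a-supersolution* if $a(u)\ge0$. The order interval $\{w:u\le w\le v\}$ is denoted by $\langle u,v\rangle$. An M-function is a mapping which is off-diagonally antitone and inverse isotone.

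We shall use the following case of the Hölder estimate of [15].

**Theorem 1.** Let $\pi_x$, $x\in\mathbb Z^d$, be elliptic, with $\pi_x(z)=\pi_x(-z)$ for all $z$. Let $f:\mathbb Z^d\to[0,1]$ satisfy $f(x)=\sum_z\pi_x(z)f(x+z)$ whenever $\|x-x_0\|_\infty\le\varrho$. Then
$$|f(x)-f(x_0)|\le C\,(\|x-x_0\|_\infty/\varrho)^\alpha,$$
where $C$ and $\alpha>0$ depend only on $d,R,\nu$.

The next result is a version of the barycentric spanners of Awerbuch and Kleinberg [2].

**Proposition 1.** Let $Y$ be the range of a given matrix with $n$ rows, and let $S$ be a given linear map of rank $k$ on $Y$. With a number of operations polynomial in the dimensions, one can compute $y_1,\dots,y_k\in Y$ such that $|y_i|_1\le1$ and, for every $y\in Y$,
$$Sy=\sum_{i=1}^k\xi_i(y)\,Sy_i,\qquad |\xi_i(y)|\le4|y|_1,$$
where the $\xi_i$ are linear forms.

*Proof:* We first maximize a nonzero linear form $f$ on $\{y\in Y:|y|_1\le1\}$ within a factor 2. This amounts to minimizing $|y|_1$ on $\{y\in Y:f(y)=1\}$. Let $y^0$ be the point of least Euclidean norm $\varrho$ in this affine space. The minimum is at least $\varrho$, a minimizer lies within Euclidean distance $\sqrt n\varrho$ of $y^0$, and $|\cdot|_1$ is $\sqrt n$-Lipschitz. Hence $n^2$ projected subgradient steps give the minimum with an error at most $\varrho$.

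Let $Y'$ be the orthogonal complement of $Y\cap\ker S$ in $Y$. Start with an orthonormal basis of $Y'$ divided by $\sqrt n$. Maximize each $\xi_i$ as above, and replace $y_i$ by the vector found if its value is at least 2. Each replacement at least doubles the absolute value of the determinant of the projections of $y_1,\dots,y_k$ on $Y'$. This quantity starts at $n^{-k/2}$ and never exceeds 1. After at most $k\log_2n$ replacements none is possible, and the bound holds. $\square$

### 2.2. Enclosure of the solution

**Proposition 2.** There are an explicit $\psi\in E$ and a number $\kappa\le CL^2$ such that $1\le\psi\le\kappa$ and, for every admissible $A$,
$$A\psi\ge1,\qquad A^{-1}\ge0,\qquad \|A^{-1}\|_\infty\le\kappa .$$
The mapping $a$ is a surjective M-function. Its zero $u^*$ satisfies $\|a(u)\|_\infty\le2\|u-u^*\|_\infty$. If $\|a(u)\|_\infty\le\varrho$, then $u-\varrho\psi$ is an a-subsolution, $u+\varrho\psi$ is an a-supersolution, and
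$$u^*\in\langle u-\varrho\psi,\ u+\varrho\psi\rangle. \tag{2.3}$$

*Proof:* Choose $\mu>0$ with $\nu\mu^2/2-\mu\beta\ge1$ and put $f(x)=e^{\mu x_1/L}$. Use $e^y\ge1+y$ for all terms, and $e^y\ge1+y+y^2/2$ for $z=e_1$. This gives
$$\sum_z\pi(z)f(x+z)-f(x)\ge L^{-2},\qquad x\in\Omega,$$
for every elliptic $\pi$. The function $\psi=1+L^2(e^{\mu(1+R)}-f)$ is at least 1 within distance $R$ of $\Omega$. Its restriction to $\Omega$ therefore satisfies $(A\psi)(x)\ge(1-\gamma_x)+\gamma_x=1$. Thus $A$ is a nonsingular M-matrix and $A^{-1}1\le\psi$.

Each component of $a(u)-a(v)$ lies between the least and the greatest of the corresponding components of the $A^r(u-v)$. Hence $a(u)-a(v)=A(u-v)$ for an admissible $A$. This shows that $a$ is an M-function with Lipschitz constant 2, and it gives the signs of $a(u\pm\varrho\psi)$. The Poincaré-Miranda theorem yields a zero in the interval (2.3). Surjectivity follows since the $b^r$ are arbitrary. $\square$

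### 2.3. Two estimates for transition matrices

For a substochastic matrix $H$ and $\rho>0$ we put
$$T_\rho(H)=(I+\rho^2(I-H))^{-1}=\frac1{1+\rho^2}\sum_{n\ge0}\Big(\frac{\rho^2}{1+\rho^2}\Big)^nH^n .$$
This is the law of the walk after an independent geometric number of steps of mean $\rho^2$.

**Proposition 3.** There are constants $c_1,c_2$ with the following property. Let $H_0(x,x+z)=\pi_x(z)$, where the $\pi_x$, $x\in\mathbb Z^d$, are elliptic. Let $1\le\sigma\le L/c_2$ and $T_0=T_{c_1\sigma}(H_0)$. Then
$$|T_0(x,F)-T_0(x',F)|\le1/4$$
for all $F\subset\mathbb Z^d$ and $\|x-x'\|_\infty\le\sigma$.

*Proof:* Put $\rho=c_1\sigma$ and suppose first that the $\pi_x$ are symmetric. The function $f=T_0(\cdot,F)$ takes values in $[0,1]$ and satisfies $|f-H_0f|\le\rho^{-2}$. The expected squared displacement of the walk grows by at least $2\nu$ per step. So the expected exit time from the cube of centre $x$ and radius $\theta\sigma$, $\theta\ge1$, is at most $C\theta^2\sigma^2$. Consequently $f$ differs by at most $C\theta^2/c_1^2$ from the function which is harmonic in this cube and equals $f$ outside. Theorem 1 gives
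$$|f(x)-f(x')|\le C\theta^{-\alpha}+C\theta^2/c_1^2 .$$
We choose $\theta$ and then $c_1$ so that this is at most $1/8$.

In the general case put $\pi'_x(z)=(\pi_x(z)+\pi_x(-z))/2$. The relative entropy of $\pi_x$ with respect to $\pi'_x$ is at most
$$\sum_{z=\pm e_i}(\pi_x(z)-\pi'_x(z))^2/\pi'_x(z)\le CL^{-2}.$$
By the chain rule, the relative entropy of the two walks up to the geometric time is at most $C\rho^2L^{-2}$. By Pinsker's inequality, symmetrization changes $T_0(x,F)$ by at most $C\rho/L$. This is at most $1/16$ if $c_2$ is large. $\square$

Let $D$ be a finite set, $m$ a positive weight on $D$, and $|v|_m=\sum_{x\in D}m(x)|v(x)|$. We complete a substochastic matrix $T$ on $D$ by sending its missing mass to a point $\partial$, where $v(\partial)=0$. Put
$$\mathcal D(T,v)=\sum_{x\in D}\ \sum_{y\in D\cup\{\partial\}}m(x)\,T(x,y)\,|v(y)-v(x)| .$$
The following inequality is in the spirit of the estimates for equations with $L^1$ data in [4].

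**Proposition 4.** If $\sum_xm(x)T(x,y)\le m(y)$ for all $y\in D$, then
$$\mathcal D(T,v)^2\le6\log\Big(1+\frac{m(D)}{\min m}\Big)\,|v|_m\,|v-Tv|_m .$$

*Proof:* Let $v\ne0$ and $\epsilon=|v|_m/m(D)$. Define $F\ge0$ by $F(0)=F'(0)=0$ and $F''(s)=(|s|+\epsilon)^{-1}$. On the range of $v$ we have $|F'|\le\log(1+m(D)/\min m)$. Taylor's formula gives
$$\frac{(v(y)-v(x))^2}{2(|v(x)|+|v(y)|+\epsilon)}\le F(v(y))-F(v(x))-F'(v(x))(v(y)-v(x)).$$
Multiply by $m(x)T(x,y)$ and sum. By the assumption on $m$, the first two terms on the right have a nonpositive total. The last term contributes at most $\max|F'(v)|\,|v-Tv|_m$. Moreover
$$\sum_{x,y} m(x)T(x,y)(|v(x)|+|v(y)|+\epsilon)\le3|v|_m .$$
The Cauchy-Schwarz inequality concludes the proof. $\square$

## 3. A hierarchy of relaxation directions

### 3.1. Centred weights

In this Section we are given $t>0$ and weights $\lambda_{xr}$ such that
$$N^{-c_0}\le\lambda_{xr}\le N^{c_0},\qquad x\in\Omega,\quad r=1,\dots,p. \tag{3.1}$$
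The constant $c_0$ will be fixed in Section 4. Put $\tau=N^{-c_0-1}/\kappa$ and
$$M_xu=\big(\lambda_{x1}(A^1u)(x),\dots,\lambda_{xp}(A^pu)(x),\ \tau u(x)\big),$$
$$\|u\|_D=\sum_{x\in D\cap\Omega}|M_xu|_1,\qquad \|u\|=\|u\|_\Omega,$$
$$g(u)=t\sum_xu(x)-\sum_{x,r}\lambda_{xr}(A^ru)(x).$$
The form $g$ will approximate the rate of decrease of the barrier function. Since $\tau\sum_x|u(x)|\le N^{-c_0}\|A^1u\|_\infty$, we have
$$\|u\|\le2\sum_{x,r}\lambda_{xr}|(A^ru)(x)| . \tag{3.2}$$

**Definition 2.** The weights are *centred* on a set $D$ if $|g(u)|\le\|u\|/4$ for every $u\in E$ supported in $D$.

**Proposition 5.** If the weights are centred on $D$, there are numbers $\lambda'_{xr}\in[\frac12\lambda_{xr},\frac32\lambda_{xr}]$ such that
$$t\sum_xu(x)=\sum_{x,r}\lambda'_{xr}(A^ru)(x)\quad\text{for all } u\in E \text{ supported in } D. \tag{3.3}$$

*Proof:* By (3.2), $g$ defines a linear form of norm at most $1/2$ on the subspace of $\ell_1$ formed by the vectors $(\lambda_{xr}(A^ru)(x))_{x,r}$ with $u$ supported in $D$. By the Hahn-Banach theorem it is represented by numbers $|e_{xr}|\le1/2$. Take $\lambda'_{xr}=(1+e_{xr})\lambda_{xr}$. $\square$

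### 3.2. Blocks, cells and localization

Fix an integer $J\ge2$. Let $K$ be the least power of two with $K^J\ge L$. Let $h$ be the least power of two with $h\ge c_3\mathcal L^2$, where $c_3$ is chosen in Proposition 6. Until Theorem 2 we assume $L$ so large that
$$K\ge\max(h,40R),\qquad K^{J-1}\le L .$$

For $0\le j\le J$ put $\ell_j=K^j$. The *blocks* of level $j$ are the sets
$$B=\ell_j(\iota+[0,1)^d)\cap\mathbb Z^d,\qquad \iota\in\mathbb Z^d .$$
We denote by $B^{(i)}$ the union of the blocks of the same level whose indices are within distance $i$ of $\iota$. At level 0 we retain the points of $\Omega$. At the other levels we retain the blocks for which $B^{(1)}$ meets $\Omega$. The *children* of $B$ are the blocks of level $j-1$ that it contains.

For $1\le j<J$, each block is divided into $h^d$ *cells* of side $\ell_j/h$. A cell is a union of blocks of level $j-1$. Let $E_j$ be the space of real functions on the cells of level $j$ that meet $\Omega$. Define $S_j:E\to E_j$ by
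$$(S_ju)(\Delta)=\sum_{x\in\Delta\cap\Omega}\bar m(x)u(x),\qquad \bar m(x)=\sum_r\lambda_{xr}.$$

Finally fix a piecewise polynomial $C^2$ function $\eta\ge0$, supported in $[-\frac12,\frac32]^d$, whose integer translates have sum 1. Put $\eta_B(x)=\eta(x/\ell_j-\iota)$.

**Proposition 6.** Let $c_3$ be sufficiently large and let $B$ have level $j$, $1\le j<J$. Assume that the weights are centred on $B^{(2)}$. If $u\in E$ and $S_ju$ vanishes on the cells of $B^{(2)}$, then
$$\|\eta_Bu\|\le C\|u\|_{B^{(2)}} .$$

*Proof:* Write $\ell=\ell_j$, $\sigma=\ell/h$ and $D=B^{(2)}\cap\Omega$. Take $\lambda'$ from Proposition 5. Define $m$ and an admissible matrix $A=I-H$ by
$$m(x)=\sum_r\lambda'_{xr},\qquad m(x)(Aw)(x)=\sum_r\lambda'_{xr}(A^rw)(x).$$
Let $\gamma_x,\pi_x$ be the coefficients of $A$ in (2.1), and let $H_D$ be the principal submatrix of $H$ on $D$. Applying (3.3) to unit vectors gives
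$$\sum_{x\in D}m(x)H(x,y)\le m(y),\qquad y\in D .$$
Proposition 4 thus applies to $H_D$ and to $T=T_\rho(H_D)$, where $\rho=c_1\sigma$. By (3.1) its logarithmic factor is at most $C\mathcal L$.

*Step 1: an exponential weight.* Choose $1\le q\le C\mathcal L$ such that $2e^{-q}m(D)\le\tau$. Fix a $C^2$ function $\chi$ with values in $[0,1]$, equal to 0 on $[-1,2]^d$ and to 1 outside $[-\frac32,\frac52]^d$. Put
$$\zeta(x)=\exp(-q\chi(x/\ell-\iota)),\qquad u'=1_Du,\qquad v=\zeta u',\qquad \varrho=\ell/q .$$
Then
$$\mathcal L\sigma/\varrho\le C/c_3 . \tag{3.4}$$
For large $c_3$ we have $\varrho\ge R$, and $\zeta$ varies by a factor at most 3 on each cell. Hence $m\zeta/\bar m$ varies by a factor at most 9 on each cell. The functions $u^+$ and $u^-$ have equal $\bar m$-weighted sums on every cell $\Delta\subset B^{(2)}$. It follows that
$$\sum_{\Delta\cap D}m|v|\le10\,\min\Big(\sum_{\Delta\cap D}mv^+,\ \sum_{\Delta\cap D}mv^-\Big). \tag{3.5}$$

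*Step 2: a Poincaré inequality.* Extend the family $\pi_x$ to $\mathbb Z^d$ by arbitrary elliptic vectors, and let $T_0$ be as in Proposition 3. Then $T\le T_0$ on $D\times D$.

Fix a point of a cell $\Delta$. One of the sets $\{v<0\}$ and $\{v>0\}$ has $T_0$-measure at most $1/2$ from this point. Suppose it is the first. By Proposition 3,
$$T(x,\{v<0\})\le3/4\qquad\text{for all } x\in\Delta\cap D .$$
Therefore
$$\sum_{y\in D\cup\{\partial\}}T(x,y)|v(y)-v(x)|\ge v^-(x)/4\qquad\text{on }\Delta\cap D .$$
In the other case the same holds with $v^+$. Summing over the cells and using (3.5), we obtain $|v|_m\le40\,\mathcal D(T,v)$.

On $D$ we have $v-Tv=\rho^2T(I-H_D)v$, so $|v-Tv|_m\le\rho^2|Av|_m$. Proposition 4, applied first to $T$ and then to $H_D$, gives
$$|v|_m\le C\mathcal L\sigma^2|Av|_m,\qquad \mathcal D(H_D,v)\le C\mathcal L\sigma|Av|_m . \tag{3.6}$$

*Step 3: an estimate of $Av$.* Suppose that $\epsilon(z)=\xi\cdot z+O(\varrho^{-2})$ on the stencil, with $|\xi|_2=O(\varrho^{-1})$. An elliptic $\pi$ has mean $O(L^{-1})$, and $\varrho\le L$. Hence, for $0\le\gamma\le1$,
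$$\Big|\gamma\sum_z\pi(z)\epsilon(z)v(x+z)\Big|\le\frac C\varrho\,\gamma\sum_z\pi(z)|v(x+z)-v(x)|+\frac C{\varrho^2}|v(x)| . \tag{3.7}$$
This applies to the right side of the identity
$$(Av-\zeta Au')(x)=\gamma_x\sum_z\pi_x(z)\Big(\frac{\zeta(x)}{\zeta(x+z)}-1\Big)v(x+z).$$
By (3.4) and (3.6),
$$\varrho^{-1}\mathcal D(H_D,v)+\varrho^{-2}|v|_m\le(C/c_3)\,|Av|_m . \tag{3.8}$$
For large $c_3$ we conclude that $|Av|_m\le2|\zeta Au'|_m$.

If the stencil of $x$ lies in $B^{(2)}$, then $(Au')(x)=(Au)(x)$. At the other points of $D$ we have $\zeta=e^{-q}$ and $|Au'|\le2\max_D|u|$. By the choice of $q$,
$$|Av|_m\le2\big(|Au|_m+\tau\max_D|u|\big)\le3\|u\|_D . \tag{3.9}$$

*Step 4: conclusion.* We have $u=v$ on the stencil of every point within distance $R$ of the support of $\eta_B$. Hence
$$(A^r(\eta_Bu))(x)-\eta_B(x)(A^ru)(x)$$
is an expression of the form estimated in (3.7), with the coefficients of $A^r$ and $\epsilon(z)=\eta_B(x)-\eta_B(x+z)$. It vanishes outside $D$. Multiply by $\lambda_{xr}\le2\lambda'_{xr}$ and sum. We obtain
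$$\|\eta_Bu\|\le\|u\|_D+C\varrho^{-1}\mathcal D(H_D,v)+C\varrho^{-2}|v|_m .$$
The result follows from (3.8) and (3.9). $\square$

### 3.3. Construction of the levels

The construction below does not require centred weights. Put $k=(7h)^d$ and $E_0=E$. For $0\le j<J$ we construct linear maps
$$P_j:E_j\to E,\qquad Q_j:E\to E_j,\qquad \Pi_j=P_jQ_j,$$
and, for every block $B$ of level $j$, matrices $M_B$ and $Y_B$ such that
$$(M_xP_jc)_{x\in B\cap\Omega}=Y_BM_Bc,\qquad |Y_By|_1\le|y|_1,\qquad |M_Bc|_1\le(4k)^j\|P_jc\|_B . \tag{3.10}$$
For $j\ge1$ they will also satisfy
$$\begin{cases}\text{the components of } Q_ju \text{ in } B \text{ depend only on the values of } u \text{ in } B^{(1)},\\ M_Bc \text{ depends only on the components of } c \text{ in } B^{(3)}.\end{cases} \tag{3.11}$$

If $D$ is a union of blocks of level $j$, put $\|c\|_{j,D}=\sum_{B\subset D}|M_Bc|_1$. We omit $D$ when it is the whole space. By (3.10),
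$$\|P_jc\|_D\le\|c\|_{j,D}\le(4k)^j\|P_jc\|_D . \tag{3.12}$$
The vector $M_Bc$ determines $P_jc$ on $B$, because of the last component of $M_x$. Thus (3.11) implies that $(\Pi_ju)(x)$ depends only on values of $u$ within distance $5\ell_j$ of $x$.

At level 0 we take $P_0=Q_0=I$ and $Y_x=I$. Assume that level $j-1$ has been constructed.

*Restriction.* Put $V_j=S_jP_{j-1}$ and $Q_j=V_jQ_{j-1}$.

*Local liftings.* Let $B$ have level $j$. The components of $V_jc$ in $B^{(2)}$ are at most $k$ linear functions of the vector $(M_{B'}c)_{B'\subset B^{(2)}}$, where $B'$ has level $j-1$. Apply Proposition 1 and choose preimages in $E_{j-1}$ of the vectors that it provides. We obtain a linear map $W_B:E_j\to E_{j-1}$, using only the components in $B^{(2)}$, such that for all $c\in E_{j-1}$
$$V_jW_BV_jc=V_jc\ \text{ in } B^{(2)},\qquad \|W_BV_jc\|_{j-1,B^{(2)}}\le4k\,\|c\|_{j-1,B^{(2)}} . \tag{3.13}$$
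Components of the preimages which do not occur in these $M_{B'}$ are taken to be zero.

*Prolongation.* Put
$$U_j=\sum_{B\text{ of level }j}Q_{j-1}\,\eta_B\,P_{j-1}W_B,\qquad P_j=P_{j-1}U_j . \tag{3.14}$$

*Compression.* We have $Q_j=S_j\Pi_{j-1}$, $P_j=\Pi_{j-1}\sum_B\eta_BP_{j-1}W_B$ and $5\ell_{j-1}+R<\ell_j/2$. This gives the first line of (3.11). It also shows that $\|P_jc\|_B=0$ when $c$ vanishes in $B^{(3)}$.

Stack the matrices $M_{B'}U_j$ over the children $B'$ of $B$. By (3.10) at level $j-1$, the resulting matrix uses only the components in $B^{(3)}$, so its rank is at most $k$. Proposition 1 with $S=I$ gives a factorization
$$(M_{B'}U_j)_{B'\subset B}=Z_BM_B,\qquad |Z_By|_1\le|y|_1,\qquad |M_Bc|_1\le4k\,\|U_jc\|_{j-1,B},$$
where $M_B$ has at most $k$ rows. Put $Y_B=\operatorname{diag}(Y_{B'})Z_B$. Then (3.10) and (3.11) hold at level $j$, and the construction is complete.

### 3.4. Active blocks

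Let $B$ have level $j$, $1\le j\le J$. By (3.10), $g(P_{j-1}c)$ is a linear function of the vectors $M_{B'}c$. We apply Proposition 1 to this form, for $c\in E_{j-1}$ supported in $B^{(3)}$. It provides a vector $c_B$ supported in $B^{(3)}$ such that $\|c_B\|_{j-1}\le1$, $G_B:=g(P_{j-1}c_B)\ge0$, and
$$|g(P_{j-1}c)|\le4G_B\|c\|_{j-1}\quad\text{for all } c \text{ supported in } B^{(3)} . \tag{3.15}$$
If the form vanishes we take $c_B=0$.

With a sufficiently large constant $c_4$, put
$$\Theta=c_4(4k)^J,\qquad \Gamma_0=1,\qquad \Gamma_j=3\Theta^2\Gamma_{j-1}^2,\qquad \theta=(4\Theta\Gamma_{J-1})^{-1}.$$
Since $k\le C\mathcal L^{2d}$, we have $\theta^{-1}\le\mathcal L^{C_J}$. Here and below $C_J$ may also depend on $J$.

**Definition 3.** The block $B$ is *active* if $G_B\ge\theta$.

**Proposition 7.** If no block is active, then the weights are centred on $\Omega$.

*Proof:* We show by induction that, for $0\le j<J$ and all $u\in E$,
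$$\|\Pi_ju\|\le\Gamma_j\|u\|,\qquad |g(u-\Pi_ju)|\le\theta\Gamma_j\|u\| . \tag{3.16}$$
This is clear for $j=0$. Assume it at level $j-1$, where $1\le j\le J$, and write $\Gamma=\Gamma_{j-1}$.

Let $B$ have level $j$ and let $u$ be supported in $B^{(2)}$. Then $Q_{j-1}u$ is supported in $B^{(3)}$. From (3.12), (3.15) and (3.16) we get
$$|g(u)|\le\theta\Gamma\|u\|+4\theta(4k)^{j-1}\Gamma\|u\|\le\theta\Theta\Gamma\|u\|\le\|u\|/4 . \tag{3.17}$$
So the weights are centred on $B^{(2)}$. For $j=J$ this proves the proposition, since one block of level $J$ contains $\Omega$.

Let $j<J$ and let $u$ be arbitrary. Put
$$u'=\Pi_{j-1}u,\qquad w_B=P_{j-1}W_BS_ju',\qquad e_B=\eta_B(u'-w_B),\qquad u''=u'-\sum_Be_B .$$
By (3.12) and (3.13), $S_j(u'-w_B)$ vanishes in $B^{(2)}$ and $\|w_B\|_{B^{(2)}}\le(4k)^j\|u'\|_{B^{(2)}}$. Proposition 6 applies because of (3.17). Each point belongs to at most $5^d$ sets $B^{(2)}$. Hence, for $c_4$ large,
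$$\|u'\|+\sum_B\|e_B\|\le\Theta\|u'\|\le\Theta\Gamma\|u\| .$$
In particular $\|u''\|\le\Theta\Gamma\|u\|$.

Now $u''=\sum_B\eta_Bw_B$, so (3.14) gives $\Pi_ju=\Pi_{j-1}u''$. Therefore $\|\Pi_ju\|\le\Theta\Gamma^2\|u\|$. Moreover
$$u-\Pi_ju=(u-\Pi_{j-1}u)+\sum_Be_B+(u''-\Pi_{j-1}u'').$$
We apply (3.16) to the first and last terms, and (3.17) to each $e_B$. This gives
$$|g(u-\Pi_ju)|\le\theta(\Gamma+\Theta^2\Gamma^2+\Theta\Gamma^2)\|u\|\le\theta\Gamma_j\|u\| .\qquad\square$$

### 3.5. Local computation of the hierarchy

The matrices $P_j,Q_j,Y_B$ are never formed. We store a *record* for each block instead.

At a point $x$, introduce the row vectors
$$g_x=(-1,\dots,-1,t/\tau),\qquad \mu_x=(0,\dots,0,\bar m(x)/\tau).$$
For a block $B$ of level $1\le j<J$ with children $B'$, put $g_B=(g_{B'})_{B'}Z_B$ and $\mu_B=(\mu_{B'})_{B'}Z_B$. Then
$$g(P_jc)=\sum_Bg_BM_Bc,\qquad \sum_{x\in B\cap\Omega}\bar m(x)(P_jc)(x)=\mu_BM_Bc . \tag{3.18}$$
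For a block $B''$ of level $j''$ with $j<j''<J$, put $X_j^{B''}=Q_j\eta_{B''}P_j$. Thus $X_0^{B''}$ is multiplication by $\eta_{B''}$, and
$$X_j^{B''}=V_jX_{j-1}^{B''}U_j . \tag{3.19}$$

The record of a block $B$ of level $j$ consists of $M_B,Z_B,g_B,\mu_B,c_B,G_B$ and the nonzero rows in $B$ of the $X_j^{B''}$, whenever these objects are defined. At most $3^dJ$ blocks $B''$ occur. Only $g_B,c_B,G_B$ depend on $t$. All choices are made by fixed deterministic rules.

We say that a block $B$ of positive level is *affected* by $x$ if $x\in B^{(5)}$. At level 0, only $x$ is affected by $x$. There are at most $11^d$ affected blocks at each level, and the parent of an affected block is affected.

**Proposition 8.** The record of a block $B$ of level $j\ge1$ can be computed from the records of level $j-1$ in $B^{(4)}$ in at most $C_JK^{c_5}$ operations, where $c_5$ does not depend on $J$. A change of the weights at $x$ modifies only the records of blocks affected by $x$.

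*Proof:* By (3.18), $W_{\tilde B}$ is determined by the records in $\tilde B^{(2)}$. The nonzero rows of $X_{j-1}^{\tilde B}$ lie in $\tilde B^{(1)}$. So the term $X_{j-1}^{\tilde B}W_{\tilde B}$ of $U_j$ is computed from the records in $\tilde B^{(2)}$, and its range is supported in $\tilde B^{(1)}$.

The matrices $M_{B'}$ of the children of $B$, and the rows in $B$ of $V_jX_{j-1}^{B''}$, involve only components in $B^{(1)}$. The compression and (3.19) therefore require only the terms of $U_j$ with $\tilde B\subset B^{(2)}$. The computation of $c_B$ and $G_B$ uses only the $M_{B'}$ and $g_{B'}$ with $B'\subset B^{(4)}$.

All the matrices involved have dimensions at most $CK^dk\le CK^{2d}$. Proposition 1 gives the cost. The last assertion follows by induction: if $B^{(4)}$ contains an affected block of level $j-1$, then $x\in B^{(5)}$. $\square$

## 4. Multilevel relaxation and associated complexity results

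### 4.1. The algorithm

We first treat *normalized* problems, for which
$$1\le b^r\le4\kappa\quad(r=1,\dots,p),\qquad 0\le u^*\le3\kappa . \tag{4.1}$$
The *slacks* of $v\in E$ are $s_{xr}(v)=(b^r-A^rv)(x)$. If they are all positive, then $v$ is an a-subsolution and $v\le u^*$. Put
$$s_0=(80pN^2\kappa)^{-1},\qquad \phi(s)=\frac{s_0}s-\log s,\qquad \lambda(s)=-\phi'(s)=\frac1s+\frac{s_0}{s^2}.$$
The barrier function, which is used only in the analysis, is
$$\Phi_t(v)=t\sum_x(u^*-v)(x)+\sum_{x,r}\phi(s_{xr}(v)).$$
We have $\lambda(s)\ge1/s$, and $1/\lambda(s)=s^2/(s+s_0)$ is 1-Lipschitz. Consequently, for $\bar s>0$,
$$\lambda(\bar s)|s-\bar s|\le\epsilon\le\tfrac12\quad\text{implies}\quad s>0\ \text{ and }\ |\lambda(s)-\lambda(\bar s)|\le2\epsilon\lambda(\bar s). \tag{4.2}$$

The iterate $v$ is represented implicitly. Each point stores possibly outdated values $\bar v(x)$ and $\bar s_{xr}$. The records correspond to the weights $\lambda_{xr}=\lambda(\bar s_{xr})$. Each block $B$ of level less than $J$ stores a *pending vector* $y_B$, with one component for each row of $M_B$. We shall maintain the identity
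$$\Big(\big(\lambda_{xr}(\bar s_{xr}-s_{xr}(v))\big)_r,\ \tau(v(x)-\bar v(x))\Big)=\sum_{B\ni x}(Y_By_B)_x,\qquad x\in\Omega. \tag{4.3}$$

Put $\omega=\theta/(4J+4)$. There are three elementary actions.

- *Relaxation* of an active block $B$ of level $j$. Add $\omega M_{B'}c_B$ to $y_{B'}$ for all blocks $B'\subset B^{(4)}$ of level $j-1$. The iterate becomes $v+\omega P_{j-1}c_B$.
- *Transmission* from a block $B$ of level $1\le j<J$. Add the parts of $Z_By_B$ to the pending vectors of the children, and set $y_B=0$.
- *Refreshment* of a point $x$. Transmit from all blocks of levels $J-1,\dots,1$ affected by $x$, in decreasing order of level. Use (4.3) to replace $\bar v(x),\bar s_{xr}$ by $v(x),s_{xr}(v)$, and set $y_x=0$. Then update the weights at $x$ and recompute the affected records in increasing order of level.

**Definition 4.** The *multilevel relaxation algorithm* starts from $v=\bar v=0$, $\bar s_{xr}=b^r(x)$, $t=1/\kappa$ and zero pending vectors. It computes all records and repeats the following steps.

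1. While some block has $|y_B|_1>\omega$, transmit from it, or refresh it if it is a point.
2. If there is an active block, relax any one of them and return to step 1.
3. If $t<20pN$, double $t$, recompute the records and return to step 2. Otherwise transmit all pending vectors to level 0, read $v$ from (4.3), and stop.

**Remark 1.** As in [19], the choice of the block to be relaxed is free and outdated values are used. Here a delay is limited by the size of the information withheld. The actions are executed one at a time, and we count their total cost.

### 4.2. Convergence and complexity

**Proposition 9.** The constant $c_0$ can be chosen independently of $J$ so that the following holds for every normalized problem. The algorithm is well defined, its iterates are a-subsolutions, and (3.1) and (4.3) hold throughout. It makes at most $C_JN\mathcal L\theta^{-2}$ relaxations. When it stops, $0\le u^*-v\le1/4$.

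*Proof:* We argue by induction along the execution.

*The representation.* Relaxation preserves (4.3) by (3.10). Transmission preserves it by the definition of $Y_B$. During a refreshment, all affected blocks have zero pending vectors before their records change. An unaffected block has no affected descendant, so its matrix $Y_B$ is unchanged. Doubling $t$ changes no $Y_B$. Thus (4.3) is preserved, and every stored slack is a slack of the current iterate or of an earlier one.

*Effect of a relaxation.* After step 1, (3.10) and (4.3) give
$$\lambda_{xr}|\bar s_{xr}-s_{xr}(v)|\le J\omega . \tag{4.4}$$
The direction $u=P_{j-1}c_B$ satisfies $\|u\|\le1$ and $g(u)\ge\theta$. On the segment from $v$ to $v+\omega u$, the left side of (4.4) stays at most $(J+1)\omega=\theta/4$. By (4.2) the slacks stay positive, and the derivative of $\Phi_t$ in the direction $u$ is
$$-t\sum_xu(x)+\sum_{x,r}\lambda(s_{xr})(A^ru)(x)\le-g(u)+\frac\theta2\|u\|\le-\frac\theta2 .$$
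Each relaxation therefore decreases $\Phi_t$ by at least $\omega\theta/2$.

*Arrival at step 3.* No block is active. By Propositions 7 and 5, (3.3) holds for all $u\in E$. We always have $t\le40pN$. Taking $u=\psi$ gives
$$\sum_{x,r}\lambda_{xr}\le2tN\kappa\le1/s_0 .$$
Hence $s_0/\bar s_{xr}\le1$ and $\lambda_{xr}\bar s_{xr}\le2$. By (4.4), $\lambda_{xr}s_{xr}(v)\le3$. Now take $u=u^*-v$. Since $(A^ru)(x)\le s_{xr}(v)$, we obtain
$$t\sum_x(u^*-v)(x)\le5pN . \tag{4.5}$$
This gives the final error bound when $t\ge20pN$. It also shows that doubling $t$ increases the barrier function by at most $5pN$.

*Bounds on the weights.* Initially $\Phi_t\le4pN$, and there are at most $C\mathcal L$ doublings. So $\Phi_t\le CN\mathcal L$ at all times, with $C$ independent of $c_0$ and $J$.

Put $e=u^*-v\ge0$. From (4.1) we have $s_{xr}(v)\le7\kappa+e(x)$. Moreover $t\ge1/\kappa$, and $y/(2\kappa)-p\log(7\kappa+y)\ge-C\mathcal L$ for $y\ge0$. Therefore
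$$\Phi_t(v)\ge\frac1{2\kappa}\sum_xe(x)+\sum_{x,r}\frac{s_0}{s_{xr}(v)}-CN\mathcal L . \tag{4.6}$$
All slacks thus lie between $s_0/(CN\mathcal L)$ and $C\kappa N\mathcal L$. These bounds do not involve $c_0$ or $J$, and they imply (3.1) for a suitable $c_0$. This closes the induction.

By (4.6), the total decrease due to relaxations is at most $CN\mathcal L$. Division by $\omega\theta/2$ bounds their number. $\square$

**Proposition 10.** The algorithm stops after at most $C_JNK^{c_6}\mathcal L^{C_J}$ operations, where $c_6$ does not depend on $J$.

*Proof:* Consider the nonnegative quantity
$$\Psi=\sum_B(1+\text{level of }B)\,|y_B|_1,$$
which is initially zero. A relaxation increases it by at most $J\omega$. A transmission from $B$ decreases it by at least $|y_B|_1$. A refreshment of $x$ decreases it by at least the former value of $|y_x|_1$. To see this, remove that vector first, then perform the transmissions, and finally remove what arrives at $x$.

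Each action chosen in step 1 therefore decreases $\Psi$ by at least $\omega$. The number of these actions is at most $J$ times the number of relaxations.

A relaxation or a transmission involves matrices of dimensions at most $CK^{2d}$. A refreshment involves at most $11^dJ$ transmissions and as many records of positive level, so Proposition 8 bounds its cost. Lists of the active blocks and of the blocks with $|y_B|_1>\omega$ are updated at the same time. Finally, all records are computed at most $C\mathcal L$ times, and there are at most $C_JN$ of them. Proposition 9 and the bound on $\theta^{-1}$ give the result. $\square$

**Theorem 2.** Fix $d,R,p,\nu,\beta$ and $\delta>0$. There are a constant $C_\delta$, depending only on these numbers, and a deterministic algorithm with the following property. Let $\Omega\subset\{0,\dots,L-1\}^d$ and $N=L^d$. Given a problem (2.2) with admissible matrices, a vector $u^0\in E$ and $0<\varepsilon\le1/2$, the algorithm computes an a-subsolution $\underline u$ and an a-supersolution $\overline u$ such that
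$$u^*\in\langle\underline u,\overline u\rangle,\qquad \|\overline u-\underline u\|_\infty\le\varepsilon\,\|u^0-u^*\|_\infty ,$$
in at most $C_\delta N^{1+\delta}\log(1/\varepsilon)$ operations of exact real arithmetic.

*Proof:* We have $K\le2L^{1/J}$. Choose $J$ so large that $c_6/J\le\delta/2$. If $L$ is below the threshold required in subsection 3.2, the problem has bounded size. We then solve it exactly by trying all choices of a control at each point.

Otherwise, we show how to halve the residual. Let $\varrho=\|a(u)\|_\infty>0$ and put
$$u^1=u-2\varrho\psi,\qquad \hat b^r=(b^r-A^ru^1)/\varrho .$$
Then $\hat b^r\ge-1+2A^r\psi\ge1$. The solution of the problem with right sides $\hat b^r$ is $v^*=(u^*-u^1)/\varrho$. By (2.3) it lies in $\langle\psi,3\psi\rangle$.

Since $A^rv^*\le v^*\le3\kappa$, replacing $\hat b^r$ by $\min(\hat b^r,4\kappa)$ does not change this solution. The problem is now normalized. The multilevel relaxation algorithm gives $v$ with $\|v-v^*\|_\infty\le1/4$. By Proposition 2,
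$$\|a(u^1+\varrho v)\|_\infty\le\varrho/2 .$$

Start from $u^0$ and repeat this $\lceil\log_2(4\kappa/\varepsilon)\rceil$ times, or until the residual vanishes. The initial residual is at most $2\|u^0-u^*\|_\infty$. The interval (2.3) around the last vector then has the required width. Proposition 10 gives the cost, the powers of $\mathcal L$ being absorbed in $N^{\delta/2}$. $\square$

**Remark 2.** The proof uses the convexity of the set of a-subsolutions, so it does not cover Isaacs equations. The constant $C_\delta$ grows very rapidly as $\delta\to0$, and rounding errors have not been analysed. We make no claim about practical performance.

## 5. Application to nonlinear boundary value problems

### 5.1. Hamilton-Jacobi-Bellman and semilinear equations

**Example 1. The Hamilton-Jacobi-Bellman problem**

Let $\mathcal O$ be an open subset of $(0,1)^d$. Consider
$$\max_{1\le r\le p}\big(-\operatorname{tr}(\mathbf a^r\nabla^2u)+\mathbf b^r\cdot\nabla u+\mathbf c^ru-f^r\big)=0\ \text{ in }\mathcal O,\qquad u=0\ \text{ outside }\mathcal O .$$
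Assume that the symmetric matrices $\mathbf a^r(x)$ have their eigenvalues in a fixed interval $[\Lambda_0,\Lambda_1]$ with $\Lambda_0>0$. Assume also that the $\mathbf b^r$ are bounded and that $\mathbf c^r\ge0$.

Motzkin and Wasow [20] showed that all symmetric matrices with spectrum in a fixed compact subset of $(0,\infty)$ are nonnegative combinations of matrices $zz^T$, with $z$ in one finite subset of $\mathbb Z^d$. Apply this to $\mathbf a^r-\frac12\Lambda_0I$. We obtain
$$\mathbf a^r=\sum_z\alpha_z^r\,zz^T,\qquad \alpha^r_z\ge0,\qquad \alpha^r_{e_i}\ge\Lambda_0/2,\qquad \sum_z\alpha_z^r\le d\Lambda_1 .$$

On the grid of step $1/L$, use central second differences in the directions $z$ and upwind first differences along the axes. Divide each row by its diagonal entry, which does not change the solution. The resulting matrices are admissible, with $R,\nu,\beta$ independent of $L$. Theorem 2 applies to the discrete problem.

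A constraint $u\le\Xi$ is included by adding the term $u-\Xi$ to the maximum, since the identity matrix is admissible.

**Example 2. Convex diagonal perturbations**

Consider
$$a(u)(x)=\max_{1\le r\le p}\big((A^ru-b^r)(x)+\varphi_{xr}(u(x))\big)=0,\qquad x\in\Omega, \tag{5.1}$$
where the $A^r$ are admissible and the $\varphi_{xr}:\mathbb R\to\mathbb R$ are convex and nondecreasing. This includes the convection-diffusion problem with the term $e^{cu}$ studied in [19]. The proof of Proposition 2, with a nonnegative diagonal matrix added to $A$, shows that (5.1) has a unique solution $u^*$ and that $\|u-u^*\|_\infty\le\kappa\|a(u)\|_\infty$.

**Corollary 1.** Let $u^0$ and $\varrho\ge\|u^0-u^*\|_\infty$ be given, with $\varrho>0$. For fixed $d,R,p,\nu,\beta,\delta$ and $0<\varepsilon\le1/2$, the solution of (5.1) can be computed within $\varepsilon\varrho$ in the maximum norm with $O(N^{1+\delta}\log(1/\varepsilon))$ operations and evaluations of the $\varphi_{xr}$. The constant does not depend on these functions.

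*Proof:* Let $\tilde\varphi_{xr}$ be the maximum of the 16 affine functions which interpolate $\varphi_{xr}$ at consecutive nodes $u^0(x)+i\varrho/8$, $|i|\le8$. Convexity and monotonicity give
$$\tilde\varphi_{xr}(y-\varrho/8)\le\varphi_{xr}(y)\le\tilde\varphi_{xr}(y)\qquad\text{for } |y-u^0(x)|\le\varrho .$$
Since $A^r1\ge0$, the vector $u^*-\varrho/8$ is a subsolution of the modified problem, and $u^*$ is a supersolution. Its solution therefore lies in $\langle u^*-\varrho/8,\ u^*\rangle$.

Divide each row containing an affine function of slope $c\ge0$ by $1+c$. The modified problem then has the form (2.2), with $16p$ admissible matrices. Theorem 2 with $\varepsilon=1/3$ solves it within $3\varrho/8$. The error for (5.1) is now at most $\varrho/2$, and we repeat the construction. $\square$

### 5.2. Connection with asynchronous subdomain methods

Partition $\Omega$ into subdomains $\Omega_i$, each contained in a cube of $N_i\le N$ grid points. For $y\in E$, let $y_i$ be its restriction to $\Omega_i$. Let $F_i(y)$ be the solution of the equations (2.2) on $\Omega_i$, the other values being frozen at $y$.

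In the terminology of [19], an *a-supermapping of the second kind* is defined at those $y$ for which $y_i$ is a supersolution of this subproblem. It assigns to $y$ a supersolution $F_i^a(y)\le y_i$ of the subproblem, such that $\|y_i-F_i^a(y)\|$ is at least a positive multiple of $\|y_i-F_i(y)\|$. Proposition 8 of [19] concerns the convergence of the asynchronous iterations associated with such mappings.

**Corollary 2.** For every $\delta>0$, problem (2.2) has an a-supermapping of the second kind such that
$$\|F_i^a(y)-F_i(y)\|_\infty\le\tfrac12\|y_i-F_i(y)\|_\infty ,$$
and $F_i^a(y)$ is computed in $O(N_i^{1+\delta})$ operations.

*Proof:* After the frozen values are moved to the right sides, the subproblem has the form (2.2) with the same $R,p,\nu,\beta$. Apply Theorem 2 with $u^0=y_i$ and $\varepsilon=1/2$, and put $F_i^a(y)=\min(y_i,\overline u)$. By off-diagonal antitonicity, the minimum of two supersolutions is a supersolution. It lies in $\langle F_i(y),\overline u\rangle$, which gives the stated bound. The triangle inequality then gives $\|y_i-F_i^a(y)\|_\infty\ge\frac12\|y_i-F_i(y)\|_\infty$. $\square$
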